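# A Short Proof of the Regret Bound for Energy-Constrained Online Scheduling with Offline History

Claude

*Autonomous unpublished manuscript*

**Abstract**—TRDBL, a scheme of Gao, Wang, Huang, Leng, Shao and Yang, schedules satellite tasks to ground stations under time-averaged energy budgets while learning transmission latencies from offline and online samples. Its main guarantee is a regret bound of order $1/V+1/T+\sqrt{(\log T)/(T+H_{\min})}$. We give a short proof of this bound with all of its stated constants, and remove a factor $\sqrt{n_{\max}}$ from the last term. The setting is that of i.i.d. network states, a benchmark that respects the budgets, and the estimator defined in the original article's text, which differs slightly from its pseudocode. Examples show that the stated bound can fail if any of these three conventions is dropped. The main simplification is to control the estimation error at the selected stations by a variance and the Cauchy–Schwarz inequality, with no confidence event. The energy guarantee follows from the same drift inequality.

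**Index Terms**—Satellite-terrestrial integrated networks, constrained bandits, offline data, drift-plus-penalty, regret analysis.

## 1 Introduction

A low Earth orbit satellite sends its observation tasks to ground stations (GSs) for processing. It must choose the GSs without knowing the transmission latencies, and every node has an energy budget. Gao *et al.* [1] proposed TRDBL for this problem. Their main theorem [1, Theorem 2] bounds its regret in terms of a control parameter $V$, the horizon $T$, and the smallest number $H_{\min}$ of offline samples held for a GS.

A proof of that theorem faces three difficulties. The *first* is that decisions depend on virtual queues as well as on estimates. The *second* is that the algorithm favors GSs whose latency it underestimates, so loads and errors are dependent. The usual remedy is an event on which all confidence intervals hold. With $M$ GSs, the direct union bound for this event costs a term of order $M/T$. The theorem has no such term, and cannot absorb one when $H_{\min}$ is large. The *third* is that the offline sample counts must be carried through the sum of confidence radii.

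We resolve each difficulty in a few lines. Under the conventions of Sections 3 and 4, our contributions are the following.

- **Simpler Analysis:** We index the errors at the selected GSs by use rather than by time, and bound their weighted sum by Cauchy–Schwarz. The offline history enters through the single inequality $j/(H+j)\le T/(H+T)$ for $1\le j\le T$. The only non-elementary result we cite is Hoeffding's inequality, used once and on one side.
- **Full Strength:** We recover both theorems of [1] with their constants. The learning term improves by a factor $\sqrt{n_{\max}}$, where $n_{\max}$ bounds the number of tasks per slot.
- **Precise Statement:** We fix three points that [1] leaves implicit or ambiguous, and show by example why each matters.

Section 2 reviews earlier analyses. Sections 3 and 4 describe the model and the algorithm, Section 5 states the theorems, and Section 6 concludes. Appendices A–C contain the proofs, and Appendix D contains the examples.

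## 2 Related Work

**Analyses of Online Control:** Virtual queues and the drift-plus-penalty method are developed by Neely [2]. Comparing an algorithm with a point in the closure of the achievable one-slot expectations is also taken from his work [2], [3]. Our Lemma 1 is that argument with estimated latencies in place of true ones.

**Analyses of Online Learning:** The confidence index and the union bound over sample counts come from Auer *et al.* [4]. Splitting regret into overestimation and underestimation is standard [5], as is listing each arm's samples in order of use [6]. Shivaswamy and Joachims [7] added offline samples to the index. Cheung and Lyu [8] and Sentenac *et al.* [9] obtain a finer dependence on the offline counts, for other indices and without budgets. Reducing regret to squared estimation error is the idea behind SquareCB [10], which Sarkar and Sinha [11] combine with virtual queues. Our variance step is in that spirit, although those works analyze different algorithms.

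**Analyses Combining Both:** The closest predecessor is Li *et al.* [12], who credit their line of analysis to Hsu *et al.* Their bound contains a term proportional to the number of arms divided by $T$. Gao *et al.* [13] added offline history to this framework for a caching problem, with a bound of the same order as in [1]. Liu *et al.* [14] analyze a related dispatching algorithm with tightened constraints.

**Novelty of Our Proof:** Our contribution is the treatment of underestimation in Appendix C.3. The other steps are known arguments in a short form. The version of [1] available to us omits its appendices, so Table 1 compares our proof with the standard route, represented by [12].

TABLE 1. Comparison of proof ingredients

| Step | Standard route | This article |
|---|---|---|
| Comparator | Existence of an optimal stationary policy | One fixed vector, as in [3] |
| Overestimation | Tail bound | Tail bound |
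| Underestimation | Good and bad events, a second tail bound, failures summed over arms | Variance and Cauchy–Schwarz |
| Sum of radii | An integral bound per arm, then Jensen's inequality | One telescoping sum |
| Constraints | Strong stability, then mean rate stability | Read off from Lemma 1 |

## 3 System Model

### 3.1 Basic Model

There are $M$ GSs, and slots are indexed by $t=0,1,\dots$. The *state* $\sigma(t)$ is observed at the start of slot $t$. It consists of:

- a nonempty set of accessible GSs;
- at most $n_{\max}$ tasks, with sizes $S_n\in(0,s_{\max}]$;
- CPU cycles per bit $L_{n,m}\in[0,l_{\max}]$;
- transmission energies per bit $C_m\in(0,c_{\max}]$.

The latency per bit to GS $m$ is $W_m(t)\in[w_{\min},w_{\max}]$, where $w_{\min}\ge0$. Its mean $w_m$ is unknown. Before slot $0$, the satellite holds a fixed number $H_m\ge0$ of independent samples from its law. Logarithms are natural, and we write
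$$B=n_{\max}s_{\max},\qquad \omega_0=w_{\max}-w_{\min},\qquad H_{\min}=\min_m H_m .$$

We assume that the states are i.i.d. and that the vectors $\boldsymbol W(t)$ are i.i.d. The states, the latencies, the offline samples and any randomization are mutually independent. The main text of [1] specifies no law for the states. The i.i.d. assumption is that of the model [12] which it extends.

### 3.2 Decisions and Performance Metrics

A *decision* assigns each task $n$ to an accessible GS $m(n)$ and gives it a frequency $F_n\in[f_{\min},f_{\max}]$, where $f_{\min}>0$. Its *outcome* $(\boldsymbol X,P,\boldsymbol E)$ consists of the loads, the processing latency and the energies:
$$X_m=\sum_{n:\,m(n)=m}S_n,\qquad P=\sum_n \frac{L_{n,m(n)}S_n}{F_n},$$
$$E_0=\sum_{m=1}^M C_mX_m,\qquad E_m=\kappa_m\sum_{n:\,m(n)=m}L_{n,m}S_nF_n^2 .$$
Here the $\kappa_m>0$ are constants, and index $0$ denotes the satellite.

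The total latency in slot $t$ is $D(t)=\boldsymbol W(t)\cdot\boldsymbol X(t)+P(t)$. Every policy decides before seeing $\boldsymbol W(t)$, so
$$\mathbb E[D(t)]=\mathbb E[\boldsymbol w\cdot \boldsymbol X(t)+P(t)].\tag{1}$$
GS $m$ is *used* in slot $t$ if $X_m(t)>0$. In that case $W_m(t)$ is observed after the decision.

Given positive budgets $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_M)$, define as in [1]
$$\Gamma=\frac{B^2}{2}\Big(c_{\max}^2+l_{\max}^2f_{\max}^4\sum_{m=1}^M\kappa_m^2\Big)+\frac12\|\boldsymbol\gamma\|^2 .$$
Every outcome is nonnegative and satisfies
$$\sum_m X_m\le B,\qquad P\le \frac{Bl_{\max}}{f_{\min}},\qquad \tfrac12\|\boldsymbol E\|^2+\tfrac12\|\boldsymbol\gamma\|^2\le\Gamma. \tag{2}$$

### 3.3 Problem Formulation

The aim is to minimize latency subject to the componentwise constraints
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\boldsymbol E(t)]\le\boldsymbol\gamma. \tag{3}$$
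The budget vector is *feasible* if some policy satisfies (3).

Let $\mathcal K$ be the closed convex hull of the expected one-slot outcomes of all randomized decision rules. It is compact, and it contains every time average of the expected outcomes of every policy. If a policy satisfies (3), then each limit point $(\boldsymbol x,p,\boldsymbol e)\in\mathcal K$ of its time averages has $\boldsymbol e\le\boldsymbol\gamma$. For feasible $\boldsymbol\gamma$ we may therefore define
$$d^*=\min\{\boldsymbol w\cdot\boldsymbol x+p:\ (\boldsymbol x,p,\boldsymbol e)\in\mathcal K,\ \boldsymbol e\le\boldsymbol\gamma\},$$
$$Reg(T)=\frac1T\sum_{t<T}\mathbb E[D(t)]-d^*. \tag{4}$$

*Remark:* In [1], reward is negative latency, and regret is measured against an optimal cumulative reward $R^*(T)$. This can mean $T$ times the best long-run average reward under (3), as in [12]. It can also mean the best $T$-slot reward among policies whose expected energies meet the budgets on average over those slots. In both cases $R^*(T)\le -Td^*$, by (1) and the preceding paragraph. A bound on (4) therefore covers both readings. A benchmark allowed to overspend throughout the first $T$ slots would make the theorem false (Appendix D).

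## 4 The TRDBL Algorithm

### 4.1 Online Learning Procedure

Let $h_m(t)$ be the number of slots before $t$ in which GS $m$ was used. Let $\bar Y_{m,k}$ be the mean of its first $k$ samples, with the offline samples listed first. With $k=H_m+h_m(t)$, the estimate of [1, Eq. (17)] is
$$\tilde w_m(t)=\max\Big\{\bar Y_{m,k}-\omega_0\sqrt{\frac{3\log t}{2k}},\ w_{\min}\Big\}. \tag{5}$$
If $t=0$ or $k=0$, then $\tilde w_m(t)=w_{\min}$. In all cases $\tilde w_m(t)\in[w_{\min},w_{\max}]$.

*Remark:* We follow the verbal definition of $h_m(t)$ in [1], whose displayed formulas print a product over tasks where the indicator of use is meant. Also, the pseudocode of [1] keeps $\tilde w_m(t)=w_{\min}$ until the first online use of GS $m$, even when $H_m>0$. Remark 2-2 treats that variant.

### 4.2 Online Control Procedure

The virtual queues start at $\boldsymbol Q(0)=\boldsymbol 0$ and evolve by
$$\boldsymbol Q(t+1)=[\boldsymbol Q(t)-\boldsymbol\gamma]^++\boldsymbol E(t). \tag{6}$$
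For a parameter $V>0$, TRDBL chooses in slot $t$ a decision that minimizes the *price*
$$V\big(\tilde{\boldsymbol w}(t)\cdot\boldsymbol X+P\big)+\boldsymbol Q(t)\cdot\boldsymbol E. \tag{7}$$
This is the objective in [1, Eqs. (23), (24)]. We do not need the formula for its minimizer.

## 5 Performance Analysis

Both theorems concern the model of Section 3 and the algorithm of Section 4.

### 5.1 Energy Consumption Constraints

**Theorem 1.** *If $\boldsymbol\gamma$ is feasible, then TRDBL satisfies (3). If $\boldsymbol\gamma-\epsilon\boldsymbol 1$ is feasible for some $\epsilon>0$, then for every $T\ge1$,*
$$\frac1T\sum_{t<T}\sum_{m=0}^M\mathbb E[Q_m(t)]\le\frac{\Gamma+VB(w_{\max}+l_{\max}/f_{\min})}{\epsilon}. \tag{8}$$

See Appendix B for the proof.

*Remark 1:* Letting $T\to\infty$ gives [1, Theorem 1]. The constraints (3) hold even when $\boldsymbol\gamma$ is a feasible boundary point.

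### 5.2 Regret Bound

**Theorem 2.** *If $\boldsymbol\gamma$ is feasible, then for every $T\ge1$, every $V>0$ and all $H_1,\dots,H_M\ge0$, TRDBL satisfies*
$$Reg(T)\le\frac\Gamma V+\frac{4\omega_0B}{T}+2\omega_0B\sqrt{\frac{6M\log T}{T+H_{\min}}}. \tag{9}$$

See Appendix C for the proof, which uses Appendix A but not Theorem 1.

*Remark 2-1:* The bound of [1, Theorem 2] is (9) with $6n_{\max}M$ in place of $6M$. Since $n_{\max}\ge1$, it follows from (9). The gain arises because we weight each use of a GS by its load, and the loads of one slot sum to at most $B$.

*Remark 2-2:* For the pseudocode variant, (9) holds with $M+3$ in place of $4$. The only change is in Appendix C.3, where we set aside the first use of each GS instead of slot $0$. These uses cost at most $M\omega_0B$ in total. The constant $4$ is false for this variant (Appendix D).

## 6 Conclusion

With i.i.d. states and a budget-respecting benchmark, the regret bound of TRDBL follows from one drift inequality, one tail bound and one variance computation. The selected GSs need no confidence event, and the offline history contributes only the factor $\sqrt{T/(T+H_{\min})}$.

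## Appendix A: The Drift Inequality

**Lemma 1.** *For every $(\boldsymbol x,p,\boldsymbol e)\in\mathcal K$ and $T\ge1$,*
$$\tfrac12\mathbb E\|\boldsymbol Q(T)\|^2+\sum_{t<T}\mathbb E[\boldsymbol Q(t)]\cdot(\boldsymbol\gamma-\boldsymbol e)+V\sum_{t<T}\mathbb E\big[\tilde{\boldsymbol w}(t)\cdot(\boldsymbol X(t)-\boldsymbol x)+P(t)-p\big]\le\Gamma T. \tag{10}$$

*Proof.* Condition on everything before slot $t$. This fixes $\tilde{\boldsymbol w}(t)$ and $\boldsymbol Q(t)$ and leaves the law of $\sigma(t)$ unchanged. TRDBL minimizes (7) in every state, so its conditional expected price is at most that of any randomized rule. The price is linear in the outcome, so this comparison extends to every point of $\mathcal K$. Taking expectations,
$$\mathbb E\Big[V\big(\tilde{\boldsymbol w}(t)\cdot(\boldsymbol X(t)-\boldsymbol x)+P(t)-p\big)+\boldsymbol Q(t)\cdot(\boldsymbol E(t)-\boldsymbol e)\Big]\le0 .$$

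For $q,\gamma,z\ge0$ we have $([q-\gamma]^++z)^2\le(q-\gamma)^2+z^2+2qz$. Hence (6) and (2) give
$$\tfrac12\|\boldsymbol Q(t+1)\|^2-\tfrac12\|\boldsymbol Q(t)\|^2\le\Gamma+\boldsymbol Q(t)\cdot(\boldsymbol E(t)-\boldsymbol\gamma).$$
Take expectations, add the two inequalities, and sum over $t<T$. ∎

## Appendix B: Proof of Theorem 1

Let $G$ be the numerator on the right of (8). By (2), each summand of the last sum in (10) is at least $-B(w_{\max}+l_{\max}/f_{\min})$. Therefore
$$\tfrac12\mathbb E\|\boldsymbol Q(T)\|^2+\sum_{t<T}\mathbb E[\boldsymbol Q(t)]\cdot(\boldsymbol\gamma-\boldsymbol e)\le GT .$$
If $\boldsymbol\gamma-\epsilon\boldsymbol1$ is feasible, choose a point of $\mathcal K$ with $\boldsymbol e\le\boldsymbol\gamma-\epsilon\boldsymbol1$. This gives (8).

If $\boldsymbol\gamma$ is feasible, choose $\boldsymbol e\le\boldsymbol\gamma$. This gives $\mathbb E[Q_m(T)]\le\sqrt{2GT}$ for each $m$. By (6), $\sum_{t<T}\boldsymbol E(t)\le T\boldsymbol\gamma+\boldsymbol Q(T)$, and (3) follows. ∎

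## Appendix C: Proof of Theorem 2

### C.1 Decomposition

Let $(\boldsymbol x,p,\boldsymbol e)$ attain $d^*$. The first two terms of (10) are then nonnegative. Dropping them and using (1), we obtain
$$T\,Reg(T)\le\frac{\Gamma T}{V}+\underbrace{\sum_{t<T}\mathbb E\big[(\tilde{\boldsymbol w}(t)-\boldsymbol w)\cdot\boldsymbol x\big]}_{\Delta_1}+\underbrace{\sum_{t<T}\mathbb E\big[(\boldsymbol w-\tilde{\boldsymbol w}(t))\cdot\boldsymbol X(t)\big]}_{\Delta_2}. \tag{11}$$
If $\omega_0=0$, then $\Delta_1=\Delta_2=0$ and we are done. Assume $\omega_0>0$.

To define $\bar Y_{m,k}$ for all $k\ge1$, extend the list of samples obtained before slot $T$ by $W_m(T),W_m(T+1),\dots$. For each $m$, this list is i.i.d. Indeed, let $\tau$ be the slot that supplies a given online entry, and let $A$ be an event determined by the earlier entries. Then $A\cap\{\tau=t\}$ is independent of $W_m(t)$. Summing over $t$ shows that the entry has the law of $W_m(0)$ and is independent of $A$.

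Thus, for each fixed $k\ge1$ and $u\ge0$,
$$\Pr(\bar Y_{m,k}-w_m>u)\le \exp\Big(-\frac{2ku^2}{\omega_0^2}\Big),\qquad \mathbb E\big[(\bar Y_{m,k}-w_m)^2\big]\le\frac{\omega_0^2}{4k}. \tag{12}$$
The first bound is Hoeffding's inequality [15] for i.i.d. variables in an interval of length $\omega_0$. The second holds because each such variable has variance at most $\omega_0^2/4$.

### C.2 Overestimation

Suppose $\tilde w_m(t)>w_m$. Then $t\ge1$, and $\bar Y_{m,k}-w_m>\omega_0\sqrt{3\log t/(2k)}$ for some positive $k\in\{H_m,\dots,H_m+t\}$. By (12), this has probability at most $(t+1)t^{-3}$. The overestimate never exceeds $\omega_0$, and $\boldsymbol x\ge\boldsymbol0$ is a fixed vector with $\sum_m x_m\le B$. Hence
$$\Delta_1\le\omega_0B\sum_{t\ge1}(t^{-2}+t^{-3})\le3\omega_0B. \tag{13}$$

### C.3 Underestimation

Slot $0$ contributes at most $\omega_0B$ to $\Delta_2$. This settles $T=1$, so let $T\ge2$ and put
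$$\rho=\frac{T}{T+H_{\min}},\qquad r=\omega_0\sqrt{3\rho\log T}.$$

For $1\le j\le T$, set $a_{m,j}=X_m(t)/B$ if the $j$-th use of GS $m$ occurs in a slot $t\in\{1,\dots,T-1\}$. Otherwise set $a_{m,j}=0$. By (2),
$$0\le a_{m,j}\le1,\qquad \sum_{m,j}a_{m,j}\le T. \tag{14}$$

At its $j$-th use, GS $m$ has exactly $k=H_m+j-1$ earlier samples, *and this number is not random*. Let $\xi_{m,j}=|\bar Y_{m,k}-w_m|$, with $\xi_{m,j}=0$ if $k=0$. For $k\ge1$,
$$\frac1{2k}\le\frac1{H_m+j}\le\frac{\rho}{j},$$
where the last step uses $j\le T$ and $H_m\ge H_{\min}$. So (5) and (12) give
$$w_m-\tilde w_m(t)\le\frac r{\sqrt j}+\xi_{m,j},\qquad \mathbb E[\xi_{m,j}^2]\le\frac{\rho\,\omega_0^2}{2j}, \tag{15}$$
the first inequality holding whenever the $j$-th use occurs in slot $t\in\{1,\dots,T-1\}$. Both inequalities also hold for $k=0$, since then $j=\rho=1$ and $r\ge\omega_0$. Therefore
$$\Delta_2\le\omega_0B+Br\,\mathbb E\Big[\sum_{m,j}\frac{a_{m,j}}{\sqrt j}\Big]+B\,\mathbb E\Big[\sum_{m,j}a_{m,j}\xi_{m,j}\Big]. \tag{16}$$

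The first sum telescopes. Let $y_j=\sum_m\sum_{i\le j}a_{m,i}$, with $y_0=0$. By (14), $y_{j-1}\le y_j\le Mj$ and $y_T\le T$. Hence
$$\sum_{m,j}\frac{a_{m,j}}{\sqrt j}=\sum_{j=1}^T\frac{y_j-y_{j-1}}{\sqrt j}\le2\sqrt M\sum_{j=1}^T\big(\sqrt{y_j}-\sqrt{y_{j-1}}\big)\le2\sqrt{MT}.$$

For the second sum we use Cauchy–Schwarz, which needs no independence between loads and errors. By (14), (15) and $\sum_{j\le T}1/j\le1+\log T\le3\log T$,
$$\mathbb E\Big[\sum_{m,j}a_{m,j}\xi_{m,j}\Big]\le\Big(\mathbb E\sum_{m,j}a_{m,j}^2\Big)^{1/2}\Big(\sum_{m,j}\mathbb E[\xi_{m,j}^2]\Big)^{1/2}\le r\sqrt{\frac{MT}{2}} .$$

Since $2+1/\sqrt2\le2\sqrt2$, inequality (16) becomes
$$\Delta_2\le\omega_0B+2Br\sqrt{2MT}=\omega_0B+2\omega_0BT\sqrt{\frac{6M\log T}{T+H_{\min}}}. \tag{17}$$
Substituting (13) and (17) into (11) and dividing by $T$ proves (9). ∎

## Appendix D: Why the Conventions Are Needed

These examples are not used in the proofs.

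*The benchmark must respect the budgets.* Take $M=1$, one task per slot, $S=L=C=\kappa=1$, $\omega_0=0$, frequencies in $[1,2]$, and $\boldsymbol\gamma=(2,2)$. The claimed bound is then $\Gamma/V$. By Theorem 1 and Jensen's inequality, the lower limit of TRDBL's average processing latency is at least $1/\sqrt2$. A policy that uses frequency $2$ for $T$ slots and frequency $1$ afterwards satisfies (3), and has processing latency $1/2$ in each of the first $T$ slots. The gap is at least $1/\sqrt2-1/2-o(1)$ as $T\to\infty$. This exceeds $\Gamma/V$ for large fixed $V$.

*The states cannot be arbitrary.* In the same example, let $T$ be even and remove the tasks from the first $T/2$ slots. Frequency $2$ now meets the budgets on average over the horizon. TRDBL enters the second half with empty queues and behaves as before. The gap is at least $\frac12(1/\sqrt2-1/2)-o(1)$, which again exceeds $\Gamma/V$ for large fixed $V$.

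*The estimate must use the offline samples before the first online use.* Run the pseudocode variant with $M=T=10$, all GSs accessible, one unit task per slot, $L_{n,m}=0$, $C_m=1$, $\gamma_0=2$ and $\omega_0>0$. Let the latencies be constant, with $w_1=w_{\min}+\omega_0/2$ and $w_m=w_{\max}$ for $m>1$. For large $H_{\min}$, every used GS has an estimate above $w_{\min}$, so the variant tries each GS once. Its regret is $0.45\,\omega_0$, whereas the claimed bound tends to $0.4\,\omega_0$ as $V,H_{\min}\to\infty$.
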